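# Robust Generalization of Finite-State Parsers via Disagreement Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A slight shift in the distribution of every token can make the distribution of a long sequence almost singular to the training distribution. We ask how much the error of a learned $k$-state parser can grow when each next-token probability changes by a factor of at most $e^{\pm\alpha}$. For i.i.d. training tokens, large $k$, and length $T\ge k^7$, we show that the worst-case growth factor is
$$\exp\Big(\Theta\big(\min\{k\sqrt{\alpha\log T},\ \alpha k^2\}\big)\Big).$$
The same exponent governs the sample complexity of learning under shift. The upper bound rests on the fact that the probability of future disagreement is a metric on states. The lower bound uses counters with nearly equal periods. For shorter sequences, and for shifts that keep the tokens i.i.d., we determine the exponent within a factor $O(\sqrt{\log T})$. Finally, for contractive linear modules of dimension $k$ and long sequences, we show that the growth factor is $T^{\Theta(k)}$.

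## 1 Introduction

Models that reuse a few components are often expected to withstand distribution shift. Neural module networks [3] are an example: a parser reads a sequence of tokens and decides which modules to run. Xu, Bastani, and Bastani [15] show that quadratic modules can be identified as functions, so that they remain accurate under any shift of their inputs. The parser may not be identifiable, since some of its transitions may rarely be used in training. For the parser, they consider a shift of size $\alpha$ in each token, and they observe that the shift of a whole sequence of length $T$ can then be nearly maximal [15, Appendix B].

Their guarantee for the parser, however, contains an additive term $T^2\alpha$. It is therefore informative only when the two sequence distributions are close. Arguments that ignore the model have the same limitation. Suppose the next-token probabilities under the training distribution $p$ and the test distribution $q$ agree within a factor $e^{\pm\alpha}$. The density ratio then gives only
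$$L_q\le e^{\alpha T}L_p, \tag{1}$$
where $L_p$ and $L_q$ are the two error probabilities.

We ask what replaces $e^{\alpha T}$ when the learned parser and the true parser each have $k$ states. There are two plausible guesses. The long-run behavior of one automaton changes by a factor $e^{O(\alpha k)}$ under such a perturbation [8, 12]. But an error is a disagreement between two automata, and their product has $k^2$ states, which suggests $e^{\Theta(\alpha k^2)}$.

We prove that the correct exponent is
$$\Psi=\min\big\{k\sqrt{\alpha\log T},\ \alpha k^2\big\}, \tag{2}$$
up to absolute constants, for large $k$ and $T\ge k^7$. For instance, if $\alpha=1/k$ and $T=k^7$, the two guesses are $e^{O(1)}$ and $e^{\Theta(k)}$, whereas the answer is $e^{\Theta(\sqrt{k\log k})}$. The upper bound needs no assumption on mixing, on the smallest token probability, or on how the parser was trained. The lower bound applies to every learning algorithm. In this range, robust learning from $\mathrm{poly}(k,T)$ examples is possible exactly when $\alpha=O(k^{-2}\log T)$. We also answer the corresponding question for linear modules, where the growth in $T$ is polynomial and never stops.

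**Related work.** Dan, Bastani, and Roth [6] carry the approach of [15] to regular languages. Their bounds are also based on total variation distance. Multiplicative transfer bounds that improve on the density ratio are known for low-degree polynomials [10].

The closest results concern the sensitivity of finite Markov chains. Hellman and Cover [8] determine how well a finite automaton can distinguish two i.i.d. sources. O'Cinneide [12] and Solan and Vieille [14] bound the relative change of stationary and exit distributions under relative perturbations of the transitions. These exponents are proportional to the number of states, so on the product automaton they correspond to the term $\alpha k^2$ in (2). To our knowledge, the other term and the matching lower bound are new. Appendix A credits the techniques we build on.

## 2 Problem Formulation

Inputs are sequences $w=z_1\dots z_T$ over a finite alphabet $\mathcal Z$. A *$k$-state parser* $g$ has at most $k$ states, an initial state, and a rule mapping each (state, token) pair to a next state and an output in a finite set $\mathcal Y$. We write $g(w)\in\mathcal Y^T$ for its outputs. In a module network, these name the modules to be run. Given a learned parser $g$ and a true parser $g^*$, the loss is
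$$L_p=\mathbb P_{p(w)}[g(w)\ne g^*(w)].$$

**Assumption 1.** The distribution $p$ has $r$ *contexts*. That is, $z_t\sim p(\cdot\mid\xi_{t-1})$ given the past, where $\xi_0\in[r]$ is fixed and $\xi_t\in[r]$ is a fixed function of $(\xi_{t-1},z_t)$.

For i.i.d. tokens, $r=1$. For Markov tokens, $r=|\mathcal Z|+1$ suffices.

**Assumption 2.** The distribution $q$ is an *$\alpha$-shift* of $p$. That is, for every prefix and every token $z$,
$$e^{-\alpha}p(z\mid z_1\dots z_t)\le q(z\mid z_1\dots z_t)\le e^{\alpha}p(z\mid z_1\dots z_t).$$

The shift may depend on the whole prefix, as in a Santha–Vazirani source [13]. Perturbing all next-token logits by at most $\alpha/2$ is one example. We use ratios in place of the per-token total variation distance of [15], because the latter allows $q$ to emit a token unseen in training at rate $\Omega(\alpha)$. That forces constant error once $\alpha T\ge1$. Assumption 2 still allows $p$ and $q$ to be nearly singular when $T\gg\alpha^{-2}$.

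**Definition 1.** The *transfer coefficient* $\Gamma_r(k,\alpha,T)$ is the least number such that $L_q\le\Gamma_rL_p$ for all alphabets, all $k$-state parsers $g,g^*$, and all $p,q$ satisfying Assumptions 1 & 2. We write $\Gamma=\Gamma_1$.

Throughout, $0<\alpha\le1$ and $T\ge3$, logarithms are natural, and $c,C,k_0$ denote positive absolute constants.

## 3 Robust Generalization of Parsers

### 3.1 Disagreement Metrics

Let $V$ be the set of pairs $(\xi,s)$, where $\xi$ is a context and $s$ lies in the disjoint union of the two state sets. Then $|V|\le N:=2kr$.

Let $d_\tau((\xi,s),(\xi,s'))$ be the probability that the runs from $s$ and $s'$ give different output sequences on the same $\tau$ tokens, drawn from $p$ starting in context $\xi$. Points with different contexts are assigned distance $1$. Define the $p$-martingale
$$M_t=\mathbb P_{p}[g(w)\neq g^*(w)\mid z_1\dots z_t].$$
Let $e_t=\{(\xi_t,s_t),(\xi_t,s_t^*)\}$ be the edge on $V$ joining the current states of the two parsers. Call a time $t\in\{0,\dots,T-1\}$ *active* if the outputs have agreed so far and $M_t>0$.

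**Lemma 2.** *Each $d_\tau$ is a pseudometric. If $t'\le t$ are active, then*
$$d_{T-t}(e_t)=M_t\qquad\text{and}\qquad d_{T-t}(e_{t'})\le M_{t'}.$$

*Proof.* If two runs differ on a word, then one of them differs from any third run on that word. This gives the triangle inequality. The equality follows from Assumption 1. The inequality holds because $d_\tau$ is nondecreasing in $\tau$. ∎

### 3.2 Robust Generalization

We will pay a factor $e^{2\alpha}$ for each value at which $M_t$ must be protected from the shift, and reuse that protection whenever possible. While reading $w$, we maintain a list of *thresholds* $v_1<v_2<\cdots$, initially empty. At an active time $t$, let $j$ be the number of thresholds that are at most $M_t$, and apply the first rule that fits:

1. If $j\ge1$ and $v_j\ge M_t/(1+\eta)$, do nothing.
2. If $j\ge B$ and $v_{j-B+1}\ge M_t/K$, do nothing.
3. Set $v_{j+1}\gets M_t$. This lowers $v_{j+1}$ if it exists, and creates it otherwise.

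We use two versions of this procedure. The *exact* version has $\eta=0$ and omits rule 2. The *approximate* version has
$$\eta=\frac1T,\qquad K=NT,\qquad B=\Big\lceil\frac{\log(NT^2)}{2\alpha}\Big\rceil. \tag{3}$$
The first lemma converts a bound on the length of the list into a transfer bound.

**Lemma 3.** *In either version, if the list has at most $J$ thresholds on every sequence in the support of $p$, then*
$$L_q\le\exp\big(2\alpha J+(e^\alpha-1)\eta T\big)\,L_p.$$

The proof is in Appendix B.1. The second lemma bounds the length.

**Lemma 4.** *The list has at most $k^2r$ thresholds in the exact version, and at most $3N\sqrt B$ in the approximate version.*

The proof is in Appendix B.2. The square root arises because $\nu$ clusters of a metric space determine at most about $\nu^2$ distances. A scale that uses $B$ thresholds must therefore merge about $\sqrt B$ clusters. Rule 2 stops any scale from using more thresholds, and fewer than $N$ merges are available in total.

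**Theorem 5.** *We have*
$$\log\Gamma_r(k,\alpha,T)\le\min\big\{22\,kr\sqrt{\alpha\log T},\ 2\alpha k^2r\big\}.$$

*Proof.* The second bound is Lemmas 3 & 4 in the exact version. The first bound equals $11N\sqrt{\alpha\log T}$, and it follows from (1) if $T<N$. If $T\ge N$, then (3) gives $B\le2.5\,\alpha^{-1}\log T$. The approximate version now yields
$$\log\Gamma_r\le6\alpha N\sqrt B+2\alpha\le11N\sqrt{\alpha\log T}.\qquad∎$$

The parsers of [15] are a special case in which the output is the state itself and the initial state is shared. Then $s_t=s_t^*$ at active times, so only $kr$ edges occur. The exact version gives the factor $e^{2\alpha kr}$, a finite-horizon form of the classical bounds [8, 12].

For short sequences, we can improve Theorem 5 by passing through a larger shift.

**Lemma 6.** *Fix $p$ and a loss $\ell(w)\ge0$ with $\mathbb E_p\ell>0$. Let $G(\alpha)$ be the supremum of $\log(\mathbb E_q\ell/\mathbb E_p\ell)$ over $\alpha$-shifts $q$. For every $\gamma\ge\alpha$,*
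$$G(\alpha)\le\frac\alpha\gamma\,G(2\gamma)+\frac{\alpha\gamma T}2.$$

The proof is in Appendix B.3.

**Corollary 7.** *We have $\log\Gamma_r(k,\alpha,T)\le C\alpha\,(k^2r^2\,T\log T)^{1/3}$.*

*Proof.* Define $\gamma$ by $N\sqrt{\log T}=\gamma^{3/2}T$. We must show that $\log\Gamma_r\le C\alpha\gamma T$. If $\gamma>1/2$, use (1). If $\gamma<\alpha$, use Theorem 5. Otherwise, use Lemma 6 together with Theorem 5 at shift $2\gamma$. ∎

These bounds give guarantees for learning. There are at most $H=k(k|\mathcal Y|)^{k|\mathcal Z|}$ parsers to consider. By a union bound, with probability $1-\delta$, every parser consistent with $n$ independent examples $(w,g^*(w))$ from $p$ has $L_p\le n^{-1}\log(H/\delta)$. Hence we have the following.

**Corollary 8.** *With probability at least $1-\delta$, every consistent $k$-state parser satisfies $L_q\le\Gamma_r\,n^{-1}\log(H/\delta)$ simultaneously for all $\alpha$-shifts $q$.*

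## 4 Lower Bounds for Parsers

### 4.1 Main Result

**Theorem 9.** *In each case below, there are $k$-state parsers $g,g^*$, an i.i.d. distribution $p$ on four tokens, and an $\alpha$-shift $q$ with the stated properties.*

*(a) If $\alpha k^2\ge14400$ and $T\ge k^7$, then $L_q\ge1/2$ and $L_p\le e^{-c\Psi}$.*

*(b) If $T\ge k\ge k_0$, then $q$ is also i.i.d., $L_p>0$, and*
$$\log(L_q/L_p)\ge c\min\big\{\alpha k^2,\ k\sqrt\alpha,\ \alpha(k^2T)^{1/3}\big\}.$$

Part (b) is within a factor $O(\sqrt{\log T})$ of Theorem 5 and Corollary 7 for every $T\ge k$. When $\alpha k^2<14400$ and $T\ge k^7$, its right side is at least $c\alpha k^2/120$. The two parts together give our main result.

**Corollary 10.** *For $k\ge k_0$ and $T\ge k^7$, we have $c\Psi\le\log\Gamma(k,\alpha,T)\le22\Psi$.*

The cost cannot be avoided by choosing a different learner.

**Corollary 11.** *In the setting of Theorem 9(a), any learner given $n\le\frac12e^{c\Psi}$ examples from $p$ has expected error at least $1/8$ under $q$, for one of two $k$-state targets. This holds even if the learner knows $p$ and $q$ and may return any function.*

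*Proof.* With probability at least $1-nL_p\ge1/2$, the targets $g$ and $g^*$ label the sample identically. The $q$-errors of any function against these two targets sum to at least $L_q\ge1/2$. So the two expected errors sum to at least $1/4$. ∎

### 4.2 Construction

Fix integers $m\ge2$ and $R\ge1$. The tokens are the *steps* $+,-$ and the *stops* $\circ,\uparrow$. A state consists of:

- a level in $\{1,\dots,R\}$;
- a color $b\in\{0,1,2\}$;
- a counter $i\in\{0,\dots,3(m+b)-1\}$.

A step changes the counter by $\pm1$ modulo $3(m+b)$. A stop changes the color to $\lfloor i/(m+b)\rfloor$ and resets the counter to $0$. The stop $\uparrow$ also raises the level. On leaving level $R$, the parser outputs its new color and enters an absorbing state. All other outputs are blank. The number of states is $R(9m+9)+1\le15Rm$.

The parsers $g$ and $g^*$ share this rule. Both start at level $1$ with counter $0$, but with colors $0$ and $1$. Call a run of steps followed by a stop a *round*. If the colors agree after a round, the parsers have *merged*, and they agree from then on. Thus $g(w)\ne g^*(w)$ exactly when the parsers leave level $R$ by time $T$ without merging.

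For $h\in(0,1)$, $\theta\in(0,1]$, and $\lambda\in[0,1/2]$, define the i.i.d. distribution
$$p_\lambda(\pm)=\frac{(1-h)(1\pm\lambda)}2,\qquad p_\lambda(\uparrow)=h\theta,\qquad p_\lambda(\circ)=h(1-\theta).$$
Consider a round that begins with different colors, and let $a<a'$ be the two values of $m+b$. If $S$ is the sum of the steps in the round, the parsers merge exactly when
$$D(S)\equiv0\pmod3,\qquad\text{where}\quad D(x)=\lfloor x/a\rfloor-\lfloor x/a'\rfloor.$$
Put $\omega=1/a-1/a'$. Then $|D(x)-\omega x|<1$, and
$$m^2/2\le1/\omega\le aa'\le3m^2. \tag{4}$$
So two counters of size $O(m)$ jointly measure displacements of order $m^2$, as the two scales of a vernier do.

We also define a *steered* distribution $q_\lambda$. Let $x^*\in\mathbb Z+\frac12$ be within $1/2$ of $3/(2\omega)$. Stops have the same probabilities as above. Given that the next token is a step, it moves the running sum of the round toward $x^*$ with probability $(1+\lambda)/2$. After merging or absorption, $q_\lambda$ follows $p_0$.

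Since $|\partial_\lambda\log(1\pm\lambda)|\le2$ on $[0,1/2]$, the distribution $q_\lambda$ is a $2\lambda$-shift of $p_0$, and $p_{\lambda'}$ is a $2|\lambda-\lambda'|$-shift of $p_\lambda$. In the analysis, we extend all sequences beyond time $T$.

**Lemma 12.** *Condition on any history after which a round begins with different colors. The probability $\mu$ of merging in that round satisfies:*

*(i) under $p_\lambda$, $\ |\mu-1/3|\le3m^2h/\max\{\sqrt h,\lambda\}$;*

*(ii) under $p_0$, $\ 1-\mu\le2/(m^2\sqrt h)$;*

*(iii) under $q_\lambda$ with $\lambda>0$, $\ \mu\le5m^2h/\lambda+3e^{-\lambda m^2/2}$.*

The proof is in Appendix C.

### 4.3 Proof of Theorem 9

**Part (a).** We make each level last for many rounds. The parsers then merge quickly under $p_0$, while steering keeps them apart. Let
$$\Lambda=\min\Big\{\frac{\log T}7,\frac{\alpha k^2}{3600}\Big\},\quad m=\Big\lceil\sqrt{8\Lambda/\alpha}\Big\rceil,\quad R=\Big\lfloor\frac k{15m}\Big\rfloor,\quad\theta=e^{-\Lambda},\quad h=\frac{e^{-2\Lambda}}{m^4},$$
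and take $p=p_0$ and $q=q_{\alpha/2}$.

The hypotheses give $k\ge120$ and $\Lambda\ge4$. Hence $m\le4\sqrt{\Lambda/\alpha}\le k/15$, so $R\ge1$ and $R\ge k\sqrt{\alpha/\Lambda}/120$. We also have $16R\le e^\Lambda$. Indeed, if $\Lambda=(\log T)/7$, then $e^\Lambda\ge k\ge15Rm$. Otherwise $m>k/30$, so $R=1$.

Under $p$, Lemma 12(i) gives $\mu\ge1/3-3e^{-\Lambda}\ge1/4$. The type of a stop is independent of the steps before it. The conditional probability of completing a level without merging is therefore at most $\sum_{n\ge1}(3/4)^n\theta=3\theta$. Thus
$$L_p\le(3e^{-\Lambda})^R\le e^{-R\Lambda/2}\le e^{-k\sqrt{\alpha\Lambda}/240}\le e^{-c\Psi}.$$

Under $q$, Lemma 12(iii) and $\alpha m^2\ge8\Lambda\ge32$ give $\mu\le4e^{-2\Lambda}$. The expected number of rounds until absorption is $R/\theta$, so the parsers merge with probability at most $4Re^{-\Lambda}\le1/4$. The expected number of tokens until absorption is
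$$\frac R{\theta h}=Rm^4e^{3\Lambda}\le(k/15)^4\,T^{3/7}\le\frac T4.$$
By Markov's inequality, $L_q\ge1-1/4-1/4=1/2$.

**Part (b).** We use the following subdivision argument. Suppose that $\mathbb E_{p_\beta}\ell\ge e^{G}\mathbb E_{p_0}\ell>0$, where $G\ge0$ and $\alpha\le2\beta\le1$. Divide $[0,\beta]$ into $\lceil2\beta/\alpha\rceil\le4\beta/\alpha$ equal intervals. For the endpoints $\lambda,\lambda'$ of one of them, $p_{\lambda'}$ is an $\alpha$-shift of $p_\lambda$ and
$$\log\frac{\mathbb E_{p_{\lambda'}}\ell}{\mathbb E_{p_\lambda}\ell}\ge\frac{\alpha G}{4\beta}. \tag{5}$$

Now let $m_0=\min\{k,\alpha^{-1/2},(T/k)^{1/3}\}\ge1$, $C_0=96^3/64$, and $k_0=96C_0$. Choose
$$m=\max\{96,\lfloor m_0/C_0\rfloor\},\quad R=\Big\lfloor\frac k{C_0m}\Big\rfloor\ge1,\quad\theta=1,\quad h=\frac{256}{m^4},\quad\beta=\frac{4608}{m^2}.$$
Since $96\le m\le96m_0$, we have $\alpha\le2\beta\le1$ and $4R/h\le k(m/96)^3\le T$.

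Each level is now a single round. Lemma 12(ii) gives $L_{p_0}\le8^{-R}$. Under $p_\beta$, Lemma 12(i) gives $\mu\le1/2$, and a round exceeds $4/h$ tokens with probability at most $1/4$. Hence $L_{p_\beta}\ge4^{-R}$. The two distributions have the same support, so $L_{p_0}>0$.

Applying (5) with $G=R\log2$ gives a log-ratio of at least $c\alpha m^2R$. Since $mR\ge k/(2C_0)$ and $m\ge m_0/(2C_0)$, this is at least a constant times $\alpha km_0$, as required. ∎

## 5 Robust Generalization of Linear Modules

Theorem 5 bounds $\Gamma$ uniformly in $T$. We now show what happens when the state is continuous.

A *linear module network* of dimension $k$ has an initial state $x_0\in\mathbb R^k$, a module $A_z$ with $\|A_z\|_{\mathrm{op}}\le1$ for each token, and a readout matrix $U$. It computes $x_t=A_{z_t}x_{t-1}$ and outputs $y_t=Ux_t$. For two such networks, let $\ell(w)=\sum_{t=0}^T\|y_t-y_t^*\|_2^2$. Let $\Gamma_{\rm lin}(k,\alpha,T)$ be the least number such that $\mathbb E_q\ell\le\Gamma_{\rm lin}\mathbb E_p\ell$ for all such pairs, all i.i.d. $p$, and all $\alpha$-shifts $q$.

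**Theorem 13.** *For $k\ge2$ and $T\ge24k$,*
$$ck\log\big(1+\alpha\sqrt{T/k}\big)\le\log\Gamma_{\rm lin}(k,\alpha,T)\le C\min\big\{k\log T,\ \alpha\sqrt{kT\log T}\big\}.$$
*In particular, $\Gamma_{\rm lin}=T^{\Theta(k)}$ if also $T\ge(k/\alpha^2)^2$.*

The proof is in Appendix D. The modules need not commute or be invertible, and the bound involves no condition number.

## 6 Conclusion

We have determined how much the error of a finite-state parser can grow under a small shift in every token. For long sequences, the exponent is of order $k\sqrt{\alpha\log T}$ until it saturates at $\alpha k^2$. For contractive linear modules, it is of order $k\log T$.

Two questions remain for i.i.d. shifts. Our sharp lower bound uses a shift that depends on the prefix, and we do not know whether i.i.d. shifts can realize the factor $\sqrt{\log T}$. Also, Theorem 9(b) gives a large ratio between two small errors, so it does not determine the sample complexity at constant error for these shifts.

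## References

[1] S. Aaronson and A. Drucker. Advice coins for classical and quantum computation. In *ICALP*, 2011.

[2] D. Aldous and P. Diaconis. Longest increasing subsequences: from patience sorting to the Baik–Deift–Johansson theorem. *Bulletin of the AMS*, 36, 1999.

[3] J. Andreas, M. Rohrbach, T. Darrell, and D. Klein. Neural module networks. In *CVPR*, 2016.

[4] M. Braverman, A. Rao, R. Raz, and A. Yehudayoff. Pseudorandom generators for regular branching programs. In *FOCS*, 2010.

[5] J. Brody and E. Verbin. The coin problem and pseudorandomness for branching programs. In *FOCS*, 2010.

[6] S. Dan, O. Bastani, and D. Roth. Understanding robust generalization in learning regular languages. In *ICML*, 2022. arXiv:2202.09717.

[7] F. Hansen and G. K. Pedersen. Jensen's operator inequality. *Bulletin of the London Mathematical Society*, 35, 2003.

[8] M. E. Hellman and T. M. Cover. Learning with finite memory. *Annals of Mathematical Statistics*, 41, 1970.

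[9] J. E. Hopcroft and R. M. Karp. A linear algorithm for testing equivalence of finite automata. Technical report, Cornell University, 1971.

[10] A. Kalavasis, I. Zadik, and M. Zampetakis. Transfer learning beyond bounded density ratios. arXiv:2403.11963, 2024.

[11] Y. Mansour, M. Mohri, and A. Rostamizadeh. Multiple source adaptation and the Rényi divergence. In *UAI*, 2009.

[12] C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 65, 1993.

[13] M. Santha and U. V. Vazirani. Generating quasi-random sequences from semi-random sources. *Journal of Computer and System Sciences*, 33, 1986.

[14] E. Solan and N. Vieille. Perturbed Markov chains. *Journal of Applied Probability*, 40, 2003.

[15] K. Xu, H. Bastani, and O. Bastani. Robust generalization of quadratic neural networks via function identification. arXiv:2109.10935, 2021.

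## A Additional Related Work

**Branching programs.** The coin problem [5] asks for the smallest bias that a narrow branching program can detect. There, transitions may vary with time and the advantage is additive. We need a relative bound, and Lemma 2 uses the fact that the transitions do not vary. Controlling a program through the fluctuations of its acceptance probability is central to [4].

**Novelty.** Several ingredients are known. The exact version of our list is patience sorting [2]. Hopcroft and Karp [9] test equivalence of automata by counting merges of classes instead of pairs of states, and Lemma 4 is a quantitative relative of their argument. Lemma 6 adapts the Hölder change of measure used in domain adaptation [11]. The lower bound in Theorem 13 takes tensor powers of a small rotation, the device that Aaronson and Drucker [1] use to evade the Hellman–Cover bound. Our contributions are the square-root bound of Theorem 5, the matching constructions of Theorem 9, and the bounds of Theorem 13.

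## B Proofs for Section 3

### B.1 Proof of Lemma 3

Using the list after the update at time $t$, define
$$F_t(u)=\int_0^u e^{-2\alpha\,|\{i\,:\,v_i\le v\}|}\,dv,\qquad F_{-1}(u)=u.$$
Each $F_t$ is increasing and concave, and is determined by $z_1\dots z_t$. Creating or lowering a threshold can only decrease this function, so $F_t\le F_{t-1}$.

Write $\mathbb E_p^t,\mathbb E_q^t$ for expectations given $z_1\dots z_t$, and put $\epsilon=(e^\alpha-1)\eta$. We claim that
$$\mathbb E_q^t[F_t(M_{t+1})]\le(1+\epsilon)F_t(M_t). \tag{6}$$
At inactive times, $M_{t+1}=M_t$ almost surely under both distributions, so (6) holds. At an active time, abbreviate $F=F_t$, $M=M_t$, and $M'=M_{t+1}$. Let $j$ be the number of thresholds at most $M$ after the update. The right derivative of $F$ at $M$ is $\sigma=e^{-2\alpha j}$.

*Rule 1 or 3.* The threshold $v=v_j$ satisfies $v\le M\le(1+\eta)v$. The function $F$ has slope $\sigma$ on $[v,M]$ and left derivative $e^{2\alpha}\sigma$ at $v$. By concavity,
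$$F(M')\le F(v)+\sigma(M'-v)_+-e^{2\alpha}\sigma(v-M')_+.$$
Apply the upper bound in Assumption 2 to the second term and the lower bound to the third. Since $\mathbb E_p^tM'=M$, we obtain
$$\mathbb E_q^tF(M')\le F(v)+e^\alpha\sigma(M-v)=F(M)+(e^\alpha-1)\sigma(M-v).$$
Finally, $\sigma(M-v)\le\eta\sigma v\le\eta F(M)$, which proves (6).

*Rule 2.* At most $j-B$ thresholds lie in $[0,M/K)$. Hence $F(M)\ge e^{2\alpha B}\sigma M/K\ge\sigma M/\eta$, by (3). Concavity and $\mathbb E_q^tM'\le e^\alpha M$ give
$$\mathbb E_q^tF(M')\le F(M)+(e^\alpha-1)\sigma M\le(1+\epsilon)F(M).$$

Iterating (6) and using $F_t\le F_{t-1}$ gives $\mathbb E_qF_{T-1}(M_T)\le(1+\epsilon)^TM_0$. Now $M_0=L_p$, the variable $M_T$ is the indicator of an error, and $F_{T-1}(u)\ge e^{-2\alpha J}u$. The lemma follows. ∎

### B.2 Proof of Lemma 4

Fix a sequence, and let $J\ge1$ be the final length of its list. Call $t$ a *$j$-record* if rule 3 sets $v_j$ at time $t$. Every threshold holds the value assigned at its latest record. Since rules 1 and 2 fail at a $j$-record $t$, we can move backward in time in two ways:

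- *Short move.* If $j\ge2$, there is an earlier $(j-1)$-record $t'$ with $M_t>(1+\eta)M_{t'}$.
- *Long move* (approximate version only). If $j\ge B+1$, there is an earlier $(j-B)$-record $t'$ with $M_t>KM_{t'}$.

Starting from a $J$-record and making only short moves, we find $J$ active times at which $M_t$ strictly increases with $t$. By Lemma 2, their edges $e_t$ are distinct. So $J\le k^2r$ in both versions.

Now consider the approximate version. If $J<B$, then $J\le\sqrt{BJ}\le N\sqrt B$, so assume $J\ge B$.

From a $J$-record, make $B-1$ short moves to collect a *block* of $B$ times. Then make one long move, and repeat for as long as a complete block is available. Each repetition lowers the index by $2B-1$. The number of blocks is therefore
$$n=1+\Big\lfloor\frac{J-B}{2B-1}\Big\rfloor\ge\frac J{3B}.$$

Add the edges $e_t$ to the empty graph on $V$, one block at a time, in chronological order. Fix a block, and let $v$ be its smallest value of $M_t$. By the long move and Lemma 2, at every time $t$ in this block, each edge of an earlier block has $d_{T-t}$-length less than $v/K=\eta v/N$. Consider the connected components formed by the earlier blocks.

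First, no edge $e_t$ of the block lies within one component. Otherwise its endpoints are joined by fewer than $N$ earlier edges, and the triangle inequality gives $M_t<\eta v\le v$.

Second, no two edges $e_{t'},e_t$ of the block, with $t'<t$, join the same pair of components. Otherwise the endpoints of $e_t$ are joined by a path consisting of $e_{t'}$ and fewer than $N$ earlier edges. Lemma 2 then gives $M_t\le M_{t'}+\eta v\le(1+\eta)M_{t'}$, which contradicts the short moves.

The block thus forms a simple graph with $B$ edges on the set of components. If a spanning forest of a simple graph has $\nu$ edges, the graph has at most $\binom{\nu+1}2\le\nu^2$ edges. So adding the block reduces the number of components by at least $\sqrt B$. It follows that $n\sqrt B\le N$, and $J\le3Bn\le3N\sqrt B$. ∎

### B.3 Proof of Lemma 6

Let $\rho_t$ be the ratio of the conditional probabilities of $z_t$ under $q$ and $p$. Put $\beta=\alpha/\gamma\le1$ and $Z_t=\mathbb E_p[\rho_t^{1/\beta}\mid z_1\dots z_{t-1}]$.

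The variable $\beta^{-1}\log\rho_t$ lies in $[-\gamma,\gamma]$, and its conditional mean under $p$ is nonpositive by Jensen's inequality. Hoeffding's lemma gives $Z_t\le e^{\gamma^2/2}$. Also $Z_t\in[e^{-\gamma},e^\gamma]$, so the ratios $\rho_t^{1/\beta}/Z_t$ define a $2\gamma$-shift $q'$ of $p$. By Hölder's inequality,
$$\mathbb E_q\ell\le(\mathbb E_p\ell)^{1-\beta}\Big(\mathbb E_p\Big[\ell\prod_t\rho_t^{1/\beta}\Big]\Big)^\beta\le(\mathbb E_p\ell)^{1-\beta}\big(e^{T\gamma^2/2}\,\mathbb E_{q'}\ell\big)^\beta.$$
Divide by $\mathbb E_p\ell$ and take logarithms. ∎

## C Proof of Lemma 12

The number of steps in a round equals $n$ with probability $h(1-h)^n$, independently of the walk that they follow. Let $\pi$ be the law of $S$ under $p_\lambda$. Then
$$\pi(0)=h\sum_{n\ge0}\binom{2n}n\Big(\frac{(1-h)^2(1-\lambda^2)}4\Big)^n=\frac h{\sqrt{1-(1-h)^2(1-\lambda^2)}}\le\frac h{\max\{\sqrt h,\lambda\}}.$$
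By the strong Markov property, $\pi(\pm x)=\pi(0)\rho_\pm^{\,x}$ for $x\ge0$, where $\rho_\pm$ is the probability of reaching $\pm1$ before the stop. In particular, $\pi$ is unimodal. Translating $S$ by one therefore changes the probability of any set by at most $\pi(0)$.

**(i)** We have $D(x+aa')=D(x)+(a'-a)$, and $a'-a\in\{1,2\}$. So exactly one of $D(S)$, $D(S+aa')$, and $D(S+2aa')$ is divisible by $3$. The probabilities of the last two events are within $aa'\pi(0)$ and $2aa'\pi(0)$ of $\mu$, respectively. Hence $|3\mu-1|\le3aa'\pi(0)$, and (4) gives the claim.

**(ii)** For $\lambda=0$, the number $\rho=\rho_\pm$ solves $\rho=\frac{1-h}2(1+\rho^2)$. Thus $\rho=e^{-\zeta}$ with $1-h=1/\cosh\zeta\ge1-\zeta^2/2$, and so $\zeta\ge\sqrt h$. Normalization gives $\pi(0)=\tanh(\zeta/2)\le\zeta/2$.

If $D(x)\ne0$, then for some $j\ge1$, either $ja\le x<ja'$ or $-ja'\le x<-ja$. For each $j$, there are at most $4j$ such integers, and all have $|x|\ge jm$. Therefore
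$$1-\mu\le2\zeta\sum_{j\ge1}je^{-\zeta mj}=\frac{2\zeta}{4\sinh^2(\zeta m/2)}\le\frac2{\zeta m^2}\le\frac2{m^2\sqrt h}.$$

**(iii)** Let $Y$ be the distance from the running sum to $x^*$, minus $1/2$. At each step, $Y$ moves to $\max\{Y-1,0\}$ with probability $(1+\lambda)/2$, and to $Y+1$ otherwise.

Initially $Y\le3/(2\omega)\le5m^2$, so the expected number of steps needed to reach $0$ is at most $5m^2/\lambda$. The round ends before this happens with probability at most $5m^2h/\lambda$.

The chain $Y$ is monotone. Started from $0$, it is thus stochastically dominated at every time by its stationary law, whose mass on $[y,\infty)$ is at most $(\frac{1-\lambda}{1+\lambda})^y\le e^{-2\lambda y}$ for $y\ge0$. The same bound holds at the independent time when the round ends.

If $1\le\omega S\le2$, then $D(S)\in\{1,2\}$ and the parsers do not merge. A merge therefore requires $|S-3/(2\omega)|>1/(2\omega)\ge m^2/4$, and hence $Y>m^2/4-1$. After $Y$ has reached $0$, this has probability at most $e^{2\lambda-\lambda m^2/2}\le3e^{-\lambda m^2/2}$. ∎

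## D Proof of Theorem 13

### D.1 Upper Bound

We use two standard facts. First, for $v>0$, the function $u\mapsto\phi(u,v)=uv/(u+v)$ is operator monotone and operator concave on $[0,\infty)$. We set $\phi(u,0)=0$. Second, Jensen's operator inequality [7] states that if $F$ is continuous and operator concave on $[0,\infty)$, $F(0)\ge0$, $W\succeq0$, and $\sum_zB_z^\top B_z\preceq I$, then
$$\sum_zB_z^\top F(W)B_z\preceq F\Big(\sum_zB_z^\top WB_z\Big).$$

Stack the two networks into one network of dimension $N=2k$ whose readout $U$ gives the difference of their outputs. Its modules are still contractions. Define
$$W_0=U^\top U,\qquad W_\tau=W_0+\mathbb E_p[A_z^\top W_{\tau-1}A_z].$$
Then $x^\top W_\tau x$ is the expected loss from state $x$ with $\tau$ tokens remaining. So $\mathbb E_p\ell=x_0^\top W_Tx_0$, and the eigenvalues $\mu_1(\tau)\ge\dots\ge\mu_N(\tau)$ of $W_\tau$ are nondecreasing in $\tau$.

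Let $\eta=1/T$ and $\kappa=4/\eta^2$, and define
$$F_\tau(u)=u+\sum_{i=1}^N\kappa^i\,\phi\big(u,\eta\mu_i(\tau)\big).$$
Then $F_{\tau-1}\le F_\tau$ and $u\le F_\tau(u)\le2\kappa^Nu$.

We first show that $F_\tau$ is nearly flat at each eigenvalue $u=\mu_j(\tau)>0$. Each term with $i\ge j$ satisfies $u\,\partial_u\phi\le\eta\phi$. The remaining terms, including the linear one, contribute at most $2\kappa^{j-1}u$ to $uF_\tau'(u)$. This is at most $\eta F_\tau(u)$, because the $j$th term alone gives $F_\tau(u)\ge\kappa^j\eta u/2$. Hence $uF_\tau'(u)\le2\eta F_\tau(u)$. By concavity, $F_\tau(0)=0$, and $e^\alpha-1\le2$,
$$F_\tau(e^\alpha W_\tau)\preceq(1+4\eta)F_\tau(W_\tau). \tag{7}$$

Now let $\tilde q$ be any next-token distribution of $q$, and put $Y=\mathbb E_{\tilde q}[A_z^\top W_{\tau-1}A_z]$. Assumption 2 gives $W_0+Y\preceq e^\alpha W_\tau$. Therefore
$$W_0+\mathbb E_{\tilde q}\big[A_z^\top F_{\tau-1}(W_{\tau-1})A_z\big]\preceq W_0+F_\tau(Y)\preceq F_\tau(W_0+Y)\preceq(1+4\eta)F_\tau(W_\tau).$$
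The first step uses $F_{\tau-1}\le F_\tau$ and Jensen's operator inequality with $B_z=\sqrt{\tilde q(z)}A_z$. The second uses the operator monotonicity of $F_\tau(u)-u$. The third uses the operator monotonicity of $F_\tau$ and (7).

By induction on $\tau$, after any prefix ending in state $x$ with $\tau$ tokens remaining, the expected remaining loss under $q$ is at most $(1+4\eta)^\tau x^\top F_\tau(W_\tau)x$. Taking $\tau=T$ gives
$$\Gamma_{\rm lin}\le2e^4(2T)^{4k},$$
so $\log\Gamma_{\rm lin}\le Ck\log T$.

For the second bound, define $\gamma$ by $k\log T=\gamma^2T$. We must show that $\log\Gamma_{\rm lin}\le C\alpha\gamma T$. If $\gamma>1/2$, use the density ratio $e^{\alpha T}$. If $\gamma<\alpha$, use the bound just proved. Otherwise, apply that bound at shift $2\gamma$ and use Lemma 6.

### D.2 Lower Bound

Let $n=k-1$. Take tokens $\pm1$ with probabilities $p_\lambda(\pm1)=(1\pm\lambda)/2$, and let $S_t=z_1+\dots+z_t$.

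The symmetric $n$-tensors over $\mathbb R^2$ form a Euclidean space of dimension $k$. Let $A_{\pm1}$ act on it by the $n$th tensor power of the rotation through $\pm\epsilon$. With initial state $(1,0)^{\otimes n}$ and readout $\epsilon^{-n}(0,1)^{\otimes n}$, the output is $\epsilon^{-n}\sin^n(\epsilon S_t)$. Compare this network with one whose readout is zero, and let $\epsilon\to0$. The inequality defining $\Gamma_{\rm lin}$ passes to the limiting loss $\ell=\sum_{t=1}^TS_t^{2n}$.

The standard moment bound for Rademacher sums gives $\mathbb E_{p_0}S_t^{2n}\le(2n-1)!!\,t^n\le(nT)^n$. Jensen's inequality gives $\mathbb E_{p_\lambda}S_t^{2n}\ge(\lambda t)^{2n}$. Since $\sum_{t\le T}t^{2n}\ge T^{2n+1}/(2n+1)\ge3^{-n}T^{2n+1}$, we obtain
$$\frac{\mathbb E_{p_\lambda}\ell}{\mathbb E_{p_0}\ell}\ge\Big(\frac{\lambda^2T}{3n}\Big)^n.$$

If $\alpha^2T\ge24n$, take $\lambda=\alpha/2$ to get $\log\Gamma_{\rm lin}\ge n\log(\alpha^2T/(12n))$. Otherwise, $\beta=\sqrt{6n/T}$ satisfies $\alpha\le2\beta\le1$, and the ratio at $\lambda=\beta$ is at least $2^n$. The subdivision argument (5) then gives $\log\Gamma_{\rm lin}\ge c\alpha\sqrt{nT}$. In both cases, $\log\Gamma_{\rm lin}\ge ck\log(1+\alpha\sqrt{T/k})$ after adjusting $c$. ∎
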